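\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic,hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\kcal}{\mathsf{KLCal}}
\newcommand{\pkcal}{\mathsf{PKLCal}}
\newcommand{\pcal}{\mathsf{PCal}}
\newcommand{\psreg}{\mathsf{PSReg}}
\newcommand{\pmsr}{\mathsf{PMsr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Memory Cost of KL-Calibration and Simultaneous Swap Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster of $T$ binary outcomes can achieve $\tO(T^{1/3})$ KL-Calibration error \citep{lss}. A forecaster can also achieve $\tO(\sqrt T)$ swap regret for all bounded proper losses at once \citep{huwu}. The known algorithms keep statistics for polynomially many forecast values. We ask what is achievable without such a table.

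We consider forecasters that randomize their predictions and update $S$ bits of memory deterministically. We determine the optimal exponents of pseudo swap regret for every memory size from $\cO(\log T)$ to $T^{o(1)}$. (a) For KL-Calibration and $\ell_2$-Calibration, the optimal error is $T^{1/2\pm o(1)}$, so the $T^{1/3}$ rate requires polynomial memory. (b) Each bounded proper loss on its own admits $\tO(\sqrt T)$, but serving all of them simultaneously costs $T^{2/3\pm o(1)}$. With unrestricted memory there is no such gap. (c) For the class of losses with a $G$-smooth univariate form, the optimal rate is $\min\{\sqrt{GT},T^{2/3}\}\,T^{\pm o(1)}$. The lower bounds also apply to the expected swap regret of the realized predictions, and the upper bounds use a single counter. Finally, $\tO(M)$ bits give $\cO(\sqrt{T/M})$ pseudo $\ell_2$-Calibration error for $M$ up to nearly $T^{1/3}$. Polynomial memory is therefore both necessary and sufficient to improve on the exponent $1/2$.
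\end{abstract}

\section{Introduction}
In online \emph{calibration}, a forecaster draws a prediction $p_t\in[0,1]$ from a distribution $\cP_t$ in each round $t=1,\dots,T$, and then observes an outcome $y_t\in\{0,1\}$. Each forecast value $p$ has a mass, a signed error and an empirical frequency:
\begin{equation}\label{eq:nb}
n(p)=\sum_{t}\cP_t(p),\qquad b(p)=\sum_t\cP_t(p)(y_t-p),\qquad \rho_p=p+\frac{b(p)}{n(p)}.
\end{equation}
The pseudo $\ell_2$-Calibration and pseudo KL-Calibration errors are
\[
\pcal_2=\sum_p n(p)(\rho_p-p)^2,\qquad \pkcal=\sum_p n(p)\,\KL(\rho_p,p).
\]
They are the special cases, for the squared loss and the log loss, of the \emph{pseudo swap regret}
\[
\psreg^\ell=\sup_{\sigma:[0,1]\to[0,1]}\sum_{t}\E_{p\sim\cP_t}\big[\ell(p,y_t)-\ell(\sigma(p),y_t)\big].
\]
\citet{fkopst} obtain $\pcal_2=\tO(T^{1/3})$. \citet{lss} introduce KL-Calibration, obtain $\pkcal=\tO(T^{1/3})$, and deduce swap regret bounds for many proper losses simultaneously, including $\tO(T^{2/3})$ for all bounded ones.

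Both algorithms use the reduction of \citet{bm}, which runs a separate learner for each of about $T^{1/3}$ forecast values. In effect, they store the table \eqref{eq:nb} on which they will be judged. For external regret on the same two losses, a count of the ones seen so far is enough. This leads to our question: \emph{does a forecaster need this memory to get fast swap regret rates, and does it need more memory to serve many losses than to serve one?}

We answer both parts affirmatively for forecasters whose memory is a deterministic function of the past outcomes, as it is in the two algorithms above.

\subsection{Contributions and Technical Overview}
Let $\cL$ be the class of proper losses with values in $[-1,1]$, and let $\cL_G$ be the subclass with a $G$-smooth univariate form. Write $\pmsr_{\cL'}=\sup_{\ell\in\cL'}\psreg^\ell$. Table~\ref{tab} summarizes the rates.

\begin{table}[h]
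\centering\small
\begin{tabular}{lll}
\toprule
Objective & $\cO(\log T)$ to $T^{o(1)}$ bits (this paper) & Unrestricted memory\\
\midrule
$\pkcal$, $\pcal_2$ & $T^{1/2\pm o(1)}$ & $\tO(T^{1/3})$\\
Hardest single loss in $\cL$ & $T^{1/2\pm o(1)}$ & $\tO(\sqrt T)$\\
All of $\cL_G$ at once, $G\ge2$ & $\min\{\sqrt{GT},T^{2/3}\}\,T^{\pm o(1)}$ & $\tO(\min\{GT^{1/3},\sqrt T\})$\\
All of $\cL$ at once & $T^{2/3\pm o(1)}$ & $\tO(\sqrt T)$\\
\bottomrule
\end{tabular}
\caption{Optimal rates with small memory. The last column is from \citet{lss} and \citet{huwu}.}\label{tab}
\end{table}

\begin{itemize}
\item In Section~\ref{sec:lower}, we prove the lower bounds, which are our main result. The $T^{1/2-o(1)}$ bound holds for every proper loss whose curvature is bounded away from zero on some interval. This covers the log, squared, spherical and Tsallis losses.

The main obstacle is \emph{dilution}. An error $b(p)$ costs only about $b(p)^2/n(p)$, so it is nearly free on a forecast that has been used heavily. For this reason, even an $\ell_1$-Calibration error of $T^{2/3}$ implies only $\pcal_2\ge T^{1/3}$. Yet the adversary must revisit the same forecasts many times to accumulate error. We resolve this by steering the forecaster through states that it could also have reached \emph{without} having used the current region of $[0,1]$ much. In such a state it cannot rely on dilution.

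\item In Section~\ref{sec:upper}, we match the lower bounds with one counter. We randomize the forecast so that the adversary's outcomes can be exchanged for coin flips with known biases, up to an error that telescopes. Binomial rounding then gives $\cO(\sqrt{T\log T})$ KL-Calibration. A step size adapted to the curvature of the loss gives $\tO(\sqrt T)$ for any single bounded proper loss, with no smoothness assumption.

\item In Section~\ref{sec:tradeoff}, we show that $\cO(M\log^2T)$ bits give $\pcal_2=\cO(\sqrt{T/M})$. This interpolates between the one-counter rate and $\tO(T^{1/3})$.
\end{itemize}

\subsection{Related Work}
\paragraph{Simultaneous swap regret minimization}
The $\tO(T^{1/3})$ rate for $\ell_2$-Calibration appears in \citet{fh23} and \citet{fkopst}. \citet{klst} study regret for all bounded proper losses at once, and \citet{huwu} obtain $\cO(\sqrt T\log T)$ swap regret for this class. \citet{lss} ask whether their $T^{2/3}$ bound for $\cL$ can be improved. Our results show that, in the model considered here, any polynomial improvement needs polynomial memory. For external regret, \citet{flms} give one algorithm that is nearly minimax for every proper loss. None of these results restricts memory.

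\paragraph{Forecasting with little memory}
The closest earlier work is by \citet{msa}. They show that a moving average of binary outcomes is weakly calibrated. Randomized rounding turns weak calibration into calibration \citep{kf}, so the possibility of calibrating with little memory is not our contribution. Our one-counter algorithms build on these two ideas. \citet{fh18} give smoothly calibrated procedures with finite recall. Memory has also been studied for external regret, both in finite-state prediction \citep{mf} and with expert advice \citep{swxz,pz}.

\paragraph{Lower bounds for calibration}
\citet{qv} introduced the sign preservation game to prove lower bounds for $\ell_1$-Calibration, and \citet{ddfgko} used a variant to prove upper bounds. \citet{noarov} shows that this variant determines the optimal $\ell_1$ exponent, and attains the exponent in $\cO(T^{1/3})$ space. We use an elementary strategy for the game, following the product construction of \citet{qv}, together with their idea of converting signs into errors through stretches of independent coin flips. We need only slightly more surviving signs than the forecaster has bits, so our exponents do not depend on the value of the game. Exchanging two inputs that lead to the same state is the standard cut-and-paste argument for automata.

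\section{Preliminaries and Background}
\paragraph{Notation}
For a set $I$, let $n(I)=\sum_{p\in I}n(p)$, $b(I)=\sum_{p\in I}b(p)$ and $\|b\|_I=\sum_{p\in I}|b(p)|$. The length of an interval is $|I|$. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. Terms with $n(p)=0$ are omitted from sums.

\paragraph{Proper Losses}
A loss $\ell$ is proper if $D_\ell(q,p):=\E_{y\sim q}[\ell(p,y)-\ell(q,y)]\ge0$ for all $p,q\in[0,1]$. Its univariate form $\ell(p)=\E_{y\sim p}\ell(p,y)$ is concave. The class $\cL_G$ consists of the $\ell\in\cL$ with $|\ell''|\le G$. We call a proper loss \emph{curved} if $-\ell''\ge c$ on some nondegenerate interval, for some $c>0$. A loss whose univariate form is twice continuously differentiable and not affine on $(0,1)$ is curved.

\paragraph{Bregman Divergence}
The function $D_\ell$ is the Bregman divergence of the negative univariate form \citep{gr}, and $\psreg^\ell=\sum_pn(p)D_\ell(\rho_p,p)$ \citep[Proposition~1]{lss}. For $\ell\in\cL$, the function $g(p)=\ell(p,0)-\ell(p,1)$ is nondecreasing with values in $[-2,2]$, and
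\begin{equation}\label{eq:Dup}
D_\ell(q,p)\le D_\ell(q,p)+D_\ell(p,q)=(q-p)(g(q)-g(p))\le4|q-p|.
\end{equation}
Taylor's formula gives $D_\ell(q,p)\le G(q-p)^2/2$ for $\ell\in\cL_G$. It also shows that if $-\ell''\ge c$ on an interval $J$, then
\begin{equation}\label{eq:Dlow}
D_\ell(q,p)\ge c\int_{v\in J,\ v\text{ between }p\text{ and }q}|q-v|\,dv .
\end{equation}

\paragraph{Problem Setting}
An \emph{$S$-bit forecaster} has at most $2^S$ states and a fixed initial state. In round $t$, it draws $p_t$ from a finitely supported distribution $\cP_t$ determined by $t$ and the current state. The next state is a function of $t$, the current state and $y_t$. These maps are arbitrary and may depend on $T$ and on the losses of interest. Thus the clock, read-only tables and computation within a round are all free. The adversary is oblivious.

The realized quantities, such as $\kcal$, replace $\cP_t(p)$ by the indicator of $p_t=p$. On a fixed sequence, their expectations are at least the pseudo quantities, by Jensen's inequality. With $S=T$ the model loses nothing for pseudo swap regret: any randomized forecaster with finite support can be simulated by letting $\cP_t$ be the law of its prediction given $y_1,\dots,y_{t-1}$.

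\section{Lower Bounds for Swap Regret with Small Memory}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $S\le T^{c_0}$ and
\[
\Delta=\exp\Big(C_0\sqrt{\log T\cdot\log(S+\log T)}\Big).
\]
\begin{enumerate}
\item[(a)] Let $\ell$ be a curved proper loss, and let $T$ be sufficiently large in terms of $\ell$. Every $S$-bit forecaster has $\psreg^\ell\ge\sqrt T/\Delta$ on some sequence. In particular, this applies to $\pkcal$ and $\pcal_2$.
\item[(b)] Let $T$ be sufficiently large and $G\ge2$. Every $S$-bit forecaster has $\pmsr_{\cL_G}\ge\min\{\sqrt{GT},T^{2/3}\}/\Delta$ on some sequence. In particular, $\pmsr_\cL\ge T^{2/3}/\Delta$ on some sequence.
\end{enumerate}
\end{theorem}

If $S=T^{o(1)}$, then $\Delta=T^{o(1)}$. Improving any of these exponents by a constant $\eps$ requires $T^{\Omega(\eps^2)}$ bits.

Both parts follow from the next proposition. It says that a small forecaster with squared error at most $V$ can be given a persistent bias of order at least $V^{-1/2}$, concentrated on an interval of comparable length.

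\begin{proposition}\label{prop:main}
Fix $0<\alpha<\beta<1$. For sufficiently large $T$ and every $S\le T$, there is a number $\Lambda\ge1$ with $\log\Lambda=\cO(\sqrt{\log T\log(S+\log T)})$, where the implied constant is absolute, such that the following holds. Let $\sqrt T\le V\le T/\Lambda$. Suppose that an $S$-bit forecaster satisfies
\begin{equation}\label{eq:hyp}
\sum_{p<\beta}\frac{b(p)_+^2}{n(p)}\le V\qquad\text{and}\qquad\sum_{p>\alpha}\frac{b(p)_-^2}{n(p)}\le V
\end{equation}
on every sequence of length $T$. Then there are a sequence of length $T$ and an interval $I\subset(\alpha,\beta)$ with
\[
|I|\ge\frac1{\Lambda\sqrt V}\qquad\text{and}\qquad|b(I)|\ge\frac{T|I|}{\Lambda}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. It works at a time scale $m$ slightly above $V$ and has three steps. Call a state \emph{fresh} for a region of $[0,1]$ if some history leading to it has put little mass on that region.

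\paragraph{Step I}
From a fresh state, \eqref{eq:hyp} allows the forecaster to create, in the short term, errors of density about $m$ on only a small part of the region. The adversary can nevertheless force such errors near more than $2S$ randomly located points, unless the forecaster predicts outside the region. There are too few states to record these points. Hence two short inputs reach the same state with substantially different errors on some interval. We call this a collision.

\paragraph{Step II}
We keep the state fresh. Split a region into $k$ parts, where $2^k$ exceeds the number of pairs of a time and a state. Some set $A$ of parts is not the set of non-fresh parts of any such pair. While the adversary plays only in $A$, every part outside $A$ stays fresh. So at every moment some part \emph{inside} $A$ is fresh too, and the adversary goes there next. Each move lets the forecaster put some mass outside $A$, so we make few moves and apply the argument recursively within the parts.

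\paragraph{Step III}
The resulting sequence contains nearly $T/m$ collisions, and many of them share an interval and a sign. Exchanging the two inputs in all of these collisions leaves the rest of the run unchanged, so the differences add up.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $c_0$ so that $\Lambda\le T^{1/4}$ for large $T$. For $0<d\le1$, let $H_d(x)=\int_0^{\min\{|x|,d\}}(|x|-v)\,dv$. This function is even and convex. It equals $x^2/2$ for $|x|\le d$, and is at least $dx^2/2$ for $|x|\le1$.

(a) Choose $\alpha<\beta$ and $c,\delta\in(0,1)$ with $-\ell''\ge c$ on $[\alpha-\delta,\beta+\delta]\subset(0,1)$, and put $c'=c\delta/2$. By \eqref{eq:Dlow},
\[
D_\ell(q,p)\ge c'\cdot\begin{cases}(q-\alpha)_+^2&p\le\alpha,\\(q-p)^2&\alpha<p<\beta,\\(\beta-q)_+^2&p\ge\beta.\end{cases}
\]
We may assume that $\psreg^\ell\le\sqrt T$ on every sequence. Project all predictions onto $[\alpha,\beta]$. By Jensen's inequality at the two endpoints, the projected forecaster satisfies \eqref{eq:hyp} with $V=\sqrt T/c'$. Proposition~\ref{prop:main} gives a sequence and an interval $I\subset(\alpha,\beta)$, on which the projection changes nothing. On this sequence,
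\[
\psreg^\ell\ge c'\sum_{p\in I}\frac{b(p)^2}{n(p)}\ge\frac{c'\,b(I)^2}{T}\ge\frac{c'T}{\Lambda^4V}=\frac{c'^2\sqrt T}{\Lambda^4}.
\]

(b) Let $V=\min\{\sqrt{GT},T^{2/3}\}$. We may assume that $\pmsr_{\cL_G}\le V$ on every sequence. The squared loss is in $\cL_G$, so \eqref{eq:hyp} holds with $\alpha=1/4$ and $\beta=3/4$. Take the sequence and interval from Proposition~\ref{prop:main}, and put $d=|I|$ and $G'=\min\{G,1/(5d)\}$.

Let $\omega:[0,1]\to[0,G']$ be continuous, equal to $G'$ within distance $d$ of $I$, and zero beyond distance $2d$. The loss $\ell(p,y)=\int_0^p(v-y)\omega(v)\,dv$ is proper, and its univariate form has $\ell''=-\omega$. Since $\int\omega\le1$, it belongs to $\cL_G$. By \eqref{eq:Dlow} and Jensen's inequality,
\[
\psreg^\ell\ge G'\sum_{p\in I}n(p)H_d\Big(\frac{b(p)}{n(p)}\Big)\ge G'TH_d\Big(\frac{b(I)}T\Big)\ge\frac{G'Td^2}{2\Lambda^2}\ge\frac{\min\{GT/V,\;T/\sqrt V\}}{10\Lambda^4}\ge\frac V{10\Lambda^4}.
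\]
A sufficiently large $C_0$ gives both claims.
\end{proof}

\section{Achieving the Optimal Exponents with One Counter}\label{sec:upper}
Algorithm~\ref{alg} has two parameters. The first is a \emph{link}, which is a nondecreasing $1$-Lipschitz map $X$ from an interval $[0,\Theta]$ onto $[0,1]$. The second is a \emph{rounding rule}, which assigns to each $\xi\in[0,\Theta]$ a distribution $Q(\xi,\cdot)$ on a fixed finite set of forecasts.

\begin{algorithm}[h]
\caption{One-counter forecaster}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\theta_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Set $x_t=X(\theta_t)$, draw $U_t$ uniformly from $[0,1]$, and set $\xi_t=\theta_t+U_t-x_t$.
\STATE Predict $p_t\sim Q(\xi_t,\cdot)$ and observe $y_t$.
\STATE Let $\theta_{t+1}$ be $\theta_t+y_t-x_t$, rounded down to a multiple of $1/T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $X(\theta)\le\theta$ and $1-X(\theta)\le\Theta-\theta$, both $\theta_t$ and $\xi_t$ stay in $[0,\Theta]$. The algorithm has at most $\Theta T+1$ states, and its update is deterministic.

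For the analysis, define a \emph{simulated outcome} $Y_t=\mathbb I[U_t\le x_t]$, and let $\mu_t(z)=\Pr[Y_t=1\mid p_t=z]$. The next lemma shows that the real and simulated outcomes produce almost the same table.

\begin{lemma}\label{lem:couple}
Let $e(z)=\sum_t\cP_t(z)(y_t-\mu_t(z))$. On every sequence, $\sum_z|e(z)|\le\Theta+1$.
\end{lemma}
\begin{proof}
We have $\cP_t(z)=\int_{\theta_t-x_t}^{\theta_t+1-x_t}Q(\xi,z)\,d\xi$ and $\cP_t(z)\mu_t(z)=\int_{\theta_t-x_t}^{\theta_t}Q(\xi,z)\,d\xi$. Hence, for either value of $y_t$,
\begin{equation}\label{eq:tele}
\cP_t(z)(y_t-\mu_t(z))=\int_{\theta_t}^{\theta_t+y_t-x_t}Q(\xi,z)\,d\xi .
\end{equation}
Summing over $t$ leaves an integral over $[0,\theta_{T+1}]$ and $T$ integrals over rounding intervals of length at most $1/T$. The claim follows because $\sum_zQ(\xi,z)=1$.
\end{proof}

It remains to choose $X$ and $Q$ so that $\mu_t(p_t)$ is close to $p_t$ in each round. For the log loss, take $\Theta=N$ and $X(\theta)=\theta/N$, so that $x_t$ is a moving average with step size $1/N$. Let $B(\zeta,\cdot)$ be the law of $(1+\mathrm{Bin}(N,\zeta))/(N+2)$, and take $Q(\xi,\cdot)=B(\xi/N,\cdot)$.

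\begin{theorem}\label{thm:upper}
For every integer $2\le N\le T$, this instance of Algorithm~\ref{alg} uses $\cO(\log T)$ bits and satisfies, on every sequence and for all $G$,
\[
\pkcal\le\E[\kcal]=\cO\Big(\frac TN+N\log T\Big),\quad
\pmsr_{\cL_G}=\cO\Big(\frac{GT}N+N\Big),\quad
\pmsr_{\cL}=\cO\Big(\frac T{\sqrt N}+N\Big).
\]
\end{theorem}

For a single known loss, the average needs to move slowly only where that loss has high curvature.

\begin{theorem}\label{thm:single}
For every $\ell\in\cL$, some instance of Algorithm~\ref{alg} uses $\cO(\log T)$ bits and has $\psreg^\ell=\cO(\sqrt T(\log T)^{3/2})$ on every sequence. The constants do not depend on $\ell$.
\end{theorem}

Both proofs are in Appendix~\ref{app:upper}. Optimizing $N$ and applying Theorem~\ref{thm:lower} gives the rates in Table~\ref{tab}.

\begin{corollary}
Let $C\log T\le S\le T^{o(1)}$, where $C$ is a sufficiently large constant. Among $S$-bit forecasters, the minimax pseudo swap regret is $T^{1/2\pm o(1)}$ for the log loss and for each curved $\ell\in\cL$, and it is $\tO(\sqrt T)$ for each $\ell\in\cL$. The minimax value of $\pmsr_{\cL_G}$ is $\min\{\sqrt{GT},T^{2/3}\}\,T^{\pm o(1)}$ for $G\ge2$, and that of $\pmsr_\cL$ is $T^{2/3\pm o(1)}$.
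\end{corollary}

\section{Achieving Faster Rates with Polynomial Memory}\label{sec:tradeoff}
For $\ell_2$-Calibration, any polynomial amount of memory is enough to improve on the exponent $1/2$.

\begin{theorem}\label{thm:tradeoff}
There is a constant $c>0$ such that, for every integer $1\le M\le c\,(T/\log^2T)^{1/3}$, some forecaster with $\cO(M\log^2T)$ bits has $\pcal_2=\cO(\sqrt{T/M})$ on every sequence.
\end{theorem}

The forecaster divides each round among $M+1$ moving averages, in a way that keeps each of them in a cell of width $\cO(1/M)$. Before starting an average, it spreads mass evenly over its cell. This mass dilutes the term that remains after telescoping. The proof is in Appendix~\ref{app:tradeoff}.

\section{Conclusion and Future Directions}
With subpolynomial, deterministically updated memory, smoothness of the loss no longer improves the swap regret exponent, and serving all bounded losses at once raises the exponent from $1/2$ to $2/3$. Two questions remain open. (1) Our lower bound does not cover forecasters whose \emph{memory update} is random, including those that record their realized predictions. Can they do better? (2) For small $\eps$, the memory needed for $\pcal_2\le T^{1/2-\eps}$ lies between $T^{\Omega(\eps^2)}$ and $\tO(T^{2\eps})$. What is the correct exponent?

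\appendix
\section{Deferred proofs in Section~\ref{sec:lower}}\label{app:lower}
This appendix proves Proposition~\ref{prop:main}. Implied constants depend only on $\alpha$ and $\beta$.

\subsection{Setup}
\paragraph{Parameters}
Let $s=S+\lceil\log_2(T+1)\rceil$, and let $k=2^r$ be the least power of two exceeding $2s$. Put
\[
K=\Big\lceil\sqrt{\log T/\log k}\Big\rceil,\qquad\lambda=k^K,\qquad\Lambda=\lambda^{33}.
\]
Then $\log\lambda\le\sqrt{\log T\log k}+\log k$, so $\Lambda$ has the stated size. Each of $s$, $k$, $K+1$, $2^K$, $T^{1/K}$ and $\log T$ is at most $\lambda$. In particular, for large $T$, a spare factor of $\lambda$ absorbs any constant.

Fix a half-open dyadic interval $J_0\subset(\alpha,\beta)$. Split it into $k$ equal children, and continue to depth $K$. We call the intervals of this tree \emph{regions}. There are $\lambda$ leaves. Put $\kappa=|J_0|/(8k^3\lambda)$.

Let $h$ be the largest power of $1/2$ for which $m:=\lfloor\alpha(1-\beta)/(8h^2)\rfloor$ is at least $\lambda^{30}V$. Both $m$ and $h^{-2}$ are then of order $\lambda^{30}V$. Define
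\[
L=k^2m,\qquad R=\lfloor(T/L)^{1/K}\rfloor,\qquad\gamma=\frac{\log T}\kappa,\qquad a=\frac m{80s},\qquad E=5\sqrt{VL}.
\]
Since $\sqrt T\le V\le T/\lambda^{33}$, for large $T$ we have
\begin{equation}\label{eq:par}
\begin{gathered}
1/\kappa=\cO(\lambda^4),\qquad V\le E\le5m/\lambda^{14},\qquad h\le\kappa/2,\qquad h^{-2}\le T,\qquad L\le T,\\
1\le R\le\lambda,\qquad\gamma T/m\le V,\qquad1\le k^2\gamma\le ah .
\end{gathered}
\end{equation}
A \emph{grid interval} is an interval $[ih,i'h)\subset[0,2)$ with integers $i<i'$. There are at most $4T$ of them, and every region is one.

\paragraph{Paths}
A \emph{node} is a pair of a time in $\{0,\dots,T\}$ and a state. There are at most $2^s$ nodes. A \emph{path} $w$ is a starting node together with a string of $|w|$ outcomes that fits in the remaining time. It determines its final node. It also determines $n_w$ and $b_w$, which are defined as in \eqref{eq:nb} using only its own rounds and are additive under concatenation. A \emph{history} is a path from the initial node.

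\begin{lemma}\label{lem:prefix}
For every history $x$, we have $b_x(I)\le\sqrt{Vn_x(I)}$ if $I\subset[0,\beta)$, and $-b_x(I)\le\sqrt{Vn_x(I)}$ if $I\subset(\alpha,2)$. If a path $w$ continues $x$ and $I\subset J_0$, then
\begin{equation}\label{eq:A}
\|b_w\|_I\le3\sqrt{Vn_{xw}(I)}.
\end{equation}
\end{lemma}
\begin{proof}
Pad $x$ with ones to length $T$. Neither $n(p)$ nor $\rho_p$ decreases, so $n(p)(\rho_p-p)_+^2$ does not decrease. Hence the first inequality in \eqref{eq:hyp} holds for $x$. Padding with zeros gives the second. Cauchy--Schwarz yields the first two claims, and also $\|b_x\|_I\le\sqrt{2Vn_x(I)}$ for $I\subset J_0$. Apply this last bound to both terms of $b_w=b_{xw}-b_x$.
\end{proof}

For a region $J$ of depth $j$, call a node \emph{$J$-fresh} if \emph{some} history $x$ ending at that node satisfies
\[
n_x(J)\le F_j:=(8jR/\kappa)^2V .
\]
By \eqref{eq:par}, $F_j=\cO(\lambda^{12}V)$, so $F_j\le m$. Suppose that a path of length at most $\tau$, where $\tau\ge m$, starts at a $J$-fresh node. Prepend a history that witnesses freshness and apply \eqref{eq:A}. Every contiguous piece $w$ of the path then satisfies
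\begin{equation}\label{eq:fresh}
\|b_w\|_J\le3\sqrt{2V\tau}\le5\sqrt{V\tau}.
\end{equation}

\subsection{Creating and preserving errors}
For an interval $I$ not containing $q$, let $\eps(I,q)=+1$ if $I$ lies to the left of $q$, and $\eps(I,q)=-1$ otherwise. An \emph{epoch at $q$} is a path $w$ of length $m$ such that
\begin{equation}\label{eq:epoch}
\eps(I,q)\,b_w(I)\ge\tfrac\kappa2\,n_w(I)-\gamma
\end{equation}
for every grid interval $I$ at distance at least $\kappa$ from $q$.

\begin{lemma}\label{lem:conc}
From any node at time at most $T-m$, a string of $m$ independent $\mathrm{Ber}(q)$ outcomes is an epoch at $q$ with probability at least $1-4T^{-3}$.
\end{lemma}
\begin{proof}
Fix $I$, and write $\eps=\eps(I,q)$. We have
\[
\eps b_w(I)-\tfrac\kappa2n_w(I)\ge Z:=\sum_t\cP_t(I)\big(\eps(y_t-q)+\tfrac\kappa2\big).
\]
The number $\cP_t(I)\in[0,1]$ is determined by the earlier outcomes. By Hoeffding's lemma, the conditional expectation of $\exp(-4\kappa\eps\cP_t(I)(y_t-q))$ is at most $\exp(2\kappa^2\cP_t(I))$. Thus $\E e^{-4\kappa Z}\le1$, and $\Pr[Z<-\gamma]\le T^{-4}$. Take a union bound over $I$.
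\end{proof}

A path is \emph{confined} to a region $J$ if it is a concatenation of epochs at points whose distance from the complement of $J$ is at least $\kappa$. For such a path and any grid interval $I$ disjoint from $J$, summing \eqref{eq:epoch} gives
\begin{equation}\label{eq:B}
n_w(I)\le\frac2\kappa\Big(\pm b_w(I)+\frac{\gamma|w|}m\Big),
\end{equation}
with the plus sign when $I$ lies to the left of $J$.

In a leaf with left endpoint $v_0$, define $5^r$ \emph{slots} $[v_0+(4i-2)\kappa,\,v_0+(4i-1)\kappa)$, for $i=1,\dots,5^r$. They are separated by gaps of length $3\kappa$, and lie at distance at least $2\kappa$ from the ends of the leaf. For a multiple $v$ of $h$ in a slot, the \emph{test intervals} of $v$ are
\[
[q-2d,q-d)\quad\text{and}\quad[q+d,q+2d),\qquad q\in\{v-h,v+h\},\quad d\in\{h,2h,4h,\dots,\kappa/2\}.
\]
They are grid intervals contained in the leaf. For each $q$ there are at most $s$ of them, and they partition $[q-\kappa,q+\kappa)\setminus[q-h,q+h)$.

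\begin{lemma}\label{lem:epoch}
For every such $v$ and every node at time at most $T-m$, there are $q\in\{v-h,v+h\}$ and an epoch $w$ at $q$ starting from that node such that one of the following holds:
\begin{enumerate}
\item[(i)] $w$ puts mass at least $m/16$ outside $[q-\kappa,q+\kappa)$;
\item[(ii)] some test interval $I$ associated with $q$ has $\eps(I,q)\,b_w(I)\ge5a|I|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The divergence between the laws $\mathrm{Ber}(v-h)^{\otimes m}$ and $\mathrm{Ber}(v+h)^{\otimes m}$ is at most $4mh^2/(\alpha(1-\beta))\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two intervals $[q-h,q+h)$ are disjoint. Hence their expected masses, each under its own law, sum to at most $3m/2$. For one choice of $q$, the expected mass outside $[q-h,q+h)$ is therefore at least $m/4$.

For this $q$, either the expected mass outside $[q-\kappa,q+\kappa)$ is at least $m/8$, or some test interval has $\E\,n_w(I)\ge m/(8s)$. Every point of a test interval $I$ is at distance at least $|I|$ from $q$. So in the second case,
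\[
\E[\eps(I,q)\,b_w(I)]\ge|I|\,\E\,n_w(I)\ge10a|I| .
\]
By Lemma~\ref{lem:conc}, strings that are not epochs contribute at most $4mT^{-3}$ to either expectation. Since $ah\ge1$, some epoch attains at least half of the relevant lower bound.
\end{proof}

The next lemma concerns the game of \citet{qv} and uses a simple form of their product construction. In each move, one player selects a slot and the opponent assigns the move a sign. A plus \emph{survives} if all later moves are strictly to its right. A minus survives if all later moves are strictly to its left.

\begin{lemma}\label{lem:game}
With $5^j$ slots and at most $3^j$ moves, the first player can force $2^j$ surviving moves of the same sign.
\end{lemma}
\begin{proof}
The case $j=0$ is immediate. For the induction step, form five consecutive groups of $5^{j-1}$ slots, and play recursively in the third. By symmetry, suppose that this produces pluses. Next play in the fifth group. If this also produces pluses, stop. Otherwise play in the fourth group. This preserves both the pluses in the third group and the minuses in the fifth, and it produces signs that match one of them.
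\end{proof}

\subsection{A collision from a fresh node}
For every pair of nodes joined by a path, fix one such path as its \emph{representative}. Write $w^*$ for the representative with the same endpoints as $w$. Say that $v$ is \emph{$c$-heavy} for $w$ if $|b_w(I)|\ge c|I|$ for some test interval $I$ of $v$.

\begin{lemma}\label{lem:cand}
In each slot of a leaf $J$, one can choose $k$ multiples of $h$, called candidates and counted with multiplicity, with the following property. For every path $w$ of length at most $L$ from a $J$-fresh node, fewer than $k$ candidates of $J$ are $a$-heavy for $w^*$.
\end{lemma}
\begin{proof}
Fix such a representative $w^*$. By \eqref{eq:fresh}, $\|b_{w^*}\|_J\le E$. Suppose that $v$ is $a$-heavy for $w^*$ through a test interval of length $d$. That interval lies in $B_v\cap J$, where $B_v=[v-3d,v+3d]$. Hence $\|b_{w^*}\|_{B_v\cap J}\ge a|B_v|/6$.

A finite family of intervals has a subfamily with the same union that covers no point more than twice. So the union of the $B_v$ has length at most $12E/a$. This union contains the disjoint intervals $[v,v+h)$. The fraction of $a$-heavy points in any slot is therefore at most $12E/(a\kappa)=\cO(\lambda^{-9})$.

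Choose the candidates independently and uniformly in their slots. There are $k5^r\le\lambda^4$ of them. The probability that at least $k$ are $a$-heavy for $w^*$ is at most $(\lambda^4\cdot\cO(\lambda^{-9}))^k\le2^{-k}$. There are at most $2^{2s}<2^k$ representatives, so a union bound completes the proof.
\end{proof}

Fix such candidates in every leaf. Altogether they have at most $\lambda\cdot\lambda^4\cdot2s\le\lambda^6$ test intervals.

\begin{lemma}\label{lem:block}
Let $J$ be a leaf. From every $J$-fresh node at time at most $T-L$, there is a path $w$ of length at most $L$, confined to $J$, of one of the following two types:
\begin{itemize}
\item an \emph{escape}: $n_w([0,1]\setminus J)\ge m/32$;
\item a \emph{collision}: $|b_w(I)-b_{w^*}(I)|\ge a|I|$ for some test interval $I$ of a candidate.
\end{itemize}
\end{lemma}
\begin{proof}
We build $w$ one epoch at a time, starting with the empty path. If at some stage $k$ candidates are $2a$-heavy for $w$, then by Lemma~\ref{lem:cand} one of them is not $a$-heavy for $w^*$. In that case $w$ is a collision, and we stop.

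Otherwise every slot contains a candidate that is not $2a$-heavy for $w$. Select the next slot by the strategy of Lemma~\ref{lem:game} with $j=r$. Take such a candidate $v$ in it, and append the epoch $w'$ given by Lemma~\ref{lem:epoch}. At most $3^r\le k^2$ epochs are ever appended, so the length stays at most $L$.

Suppose that case (i) occurs. The set $J\setminus[q-\kappa,q+\kappa)$ consists of two grid intervals. By \eqref{eq:epoch}, \eqref{eq:fresh} and \eqref{eq:par}, the mass that $w'$ puts on them is at most $(2/\kappa)(E+2\gamma)\le m/32$. So the path is an escape, and we stop. In case (ii), assign the sign $\eps=\eps(I,q)$ to the move and continue.

Suppose that the game ends, and consider a surviving move, with test interval $I$ and sign $\eps$. Before its epoch, $\eps b_w(I)>-2a|I|$. The epoch adds at least $5a|I|$. Every later epoch is at a point $q'$ at distance at least $\kappa$ from $I$, with $\eps(I,q')=\eps$. By \eqref{eq:epoch}, these epochs subtract at most $k^2\gamma\le a|I|$ in total. The candidate of this move is therefore $2a$-heavy at the end. There are $2^r=k$ surviving moves, in distinct slots, so the final path is a collision.
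\end{proof}

\subsection{Staying at fresh nodes}
We define a \emph{visit} to a region $J$ recursively. It always starts at a $J$-fresh node. A visit to a leaf is a path as in Lemma~\ref{lem:block}. A visit to any other region is a concatenation of $R$ visits to its children, with repetitions allowed. Thus a visit at depth $j$ is confined to its region, and its length is at most $\tau_j:=R^{K-j}L\le T$.

\begin{lemma}\label{lem:visit}
Let $J$ be a region of depth $j$. There is a visit to $J$ from every $J$-fresh node at time at most $T-\tau_j$.
\end{lemma}
\begin{proof}
We use downward induction on $j$. The case $j=K$ is Lemma~\ref{lem:block}.

Let $j<K$. For a node $u$, let $A(u)$ be the set of children $J'$ of $J$ for which $u$ is not $J'$-fresh. Since $2^k>2^s$, there is a set $A$ of children that differs from $A(u)$ for every node $u$. We will visit only children in $A$.

Let $x$ be a history that witnesses the freshness of the starting node. Suppose that we have constructed consecutive visits $w_1,\dots,w_i$ to children in $A$, where $0\le i<R$, and that they end at the node $u$. Take a child $J'\notin A$, and put $\nu=n_{xw_1\cdots w_i}(J')$. Apply \eqref{eq:B} and \eqref{eq:A} to each of these visits, and use $\gamma T/m\le V$. This gives
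\[
\nu\le F_j+\frac2\kappa\big(3R\sqrt{V\nu}+V\big).
\]
Solving the quadratic inequality,
\[
\sqrt\nu\le\sqrt{F_j+2V/\kappa}+\frac{6R\sqrt V}\kappa\le\sqrt{F_j}+\frac{8R\sqrt V}\kappa=\sqrt{F_{j+1}} .
\]
So $u$ is fresh for every child outside $A$, that is, $A(u)\subseteq A$. By the choice of $A$, the inclusion is strict. Hence $u$ is fresh for some child in $A$, possibly through a different history. At least $\tau_{j+1}$ rounds remain, so the induction hypothesis provides a visit $w_{i+1}$ to that child.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
\begin{proof}
The initial node is $J_0$-fresh. Let $W$ be a visit to $J_0$ from this node. It consists of $R^K$ visits to leaves. We first show that at least half of them are collisions.

Consider a visit to a region $J$ of depth $j<K$, and one of its constituent visits $w$, to a child $J'$. The set $J\setminus J'$ consists of at most two grid intervals. By \eqref{eq:B} and \eqref{eq:fresh},
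\[
n_w(J\setminus J')\le\frac2\kappa\Big(5\sqrt{V\tau_j}+\frac{2\gamma|w|}m\Big).
\]
The path $W$ contains $R^{j+1}$ visits at depth $j+1$. Summed over them, these masses are at most $(2/\kappa)(R^{K+1}E+2V)$. The same bound holds for $n_W([0,1]\setminus J_0)$, by \eqref{eq:B} and the first two claims of Lemma~\ref{lem:prefix}. Now sum over the levels. The total mass that leaf visits put outside their own leaves is at most
\[
(K+1)\,\frac2\kappa\,(R^{K+1}E+2V)=\cO(\lambda^{-8})\,R^Km\le R^Km/64 .
\]
Hence at most $R^K/2$ leaf visits are escapes, and at least $R^K/2$ are collisions.

By the pigeonhole principle, at least $R^K/(4\lambda^6)$ collisions share the same test interval $I$ and the same sign of $b_w(I)-b_{w^*}(I)$. Obtain $W'$ from $W$ by replacing each of these paths $w$ with $w^*$. Their endpoints are unchanged, so $W'$ is a history, and the forecaster behaves identically on all the remaining pieces.

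Pad $W$ and $W'$ to length $T$ with the same string. Their values of $b(I)$ differ by at least $a|I|R^K/(4\lambda^6)$. Since $R^K\ge2^{-K}T/L$, we have $aR^K\ge T/(80\lambda^4)$. So one of the two sequences has
\[
|b(I)|\ge\frac{T|I|}{640\lambda^{10}}\ge\frac{T|I|}\Lambda .
\]
Finally, $I\subset J_0\subset(\alpha,\beta)$ and $|I|\ge h\ge1/(\Lambda\sqrt V)$.
\end{proof}

\section{Deferred proofs in Section~\ref{sec:upper}}\label{app:upper}
\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{lemma}\label{lem:bin}
Let $N\ge2$, $x\in[0,1]$ and $0<\eta\le1/N$. Let $U$ be uniform on $[0,1]$, and put $Y=\mathbb I[U\le x]$ and $\zeta=x+\eta(U-x)$. Draw $p\sim B(\zeta,\cdot)$, and let $\mu(p)=\Pr[Y=1\mid p]$. Then $\E\,\KL(\mu(p),p)\le7/N$.
\end{lemma}
\begin{proof}
Writing $\mathsf I$ for mutual information, we have
\[
\E\,\KL(\mu(p),p)=\mathsf I(Y;p)+\E\Big[Y\log\frac xp+(1-Y)\log\frac{1-x}{1-p}\Big].
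\]
Consider the second term. The binomial theorem gives $\E[1/p\mid\zeta]\le\frac{N+2}{(N+1)\zeta}$, and we have $\zeta\ge(1-1/N)x$. The symmetric statements hold for $1-p$, $1-\zeta$ and $1-x$. Condition on $U$ and apply Jensen's inequality. The second term is at most $\log\frac{(N+2)N}{(N+1)(N-1)}\le3/N$.

For the first term, assume by symmetry that $x\le1/2$. It vanishes if $x=0$, so let $x>0$. Let $P^y$ be the law of $p$ given $Y=y$. Using $P^0$ as the reference distribution gives $\mathsf I(Y;p)\le x\,\KL(P^1\|P^0)$. Any value $\zeta^0$ that is possible given $Y=0$ lies in $[x,3/4]$, and it is within $1/N$ of any value $\zeta^1$ that is possible given $Y=1$. By joint convexity of the divergence and the bound $\KL\le\chi^2$,
\[
\KL(P^1\|P^0)\le N\sup\frac{(\zeta^1-\zeta^0)^2}{\zeta^0(1-\zeta^0)}\le\frac4{Nx}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\rho'_z=\rho_z-e(z)/n(z)$. This is the average of the $\mu_t(z)$ with weights $\cP_t(z)$. By convexity and Lemma~\ref{lem:bin},
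\begin{equation}\label{eq:syn}
\sum_zn(z)\,\KL(\rho'_z,z)\le7T/N .
\end{equation}

\emph{KL-Calibration.} Let $f(u)=u\log u$. A forecast $z$ with mass $n_1$ on ones and mass $n_0$ on zeros contributes
\begin{equation}\label{eq:ent}
f(n_1)+f(n_0)-f(n_0+n_1)-n_1\log z-n_0\log(1-z).
\end{equation}
Passing from $\rho'_z$ to $\rho_z$ moves mass $|e(z)|$ between $n_0$ and $n_1$. On $[0,T]$, we have $|f(u)-f(u')|\le1+|u-u'|(1+\log T)$. There are $N+1$ forecasts, all at distance at least $1/(N+2)$ from $0$ and $1$. So Lemma~\ref{lem:couple} and \eqref{eq:syn} give $\pkcal\le7T/N+\cO(N\log T)$.

On a fixed sequence, each realized count $Z$ is a sum of independent indicators. If $\E Z>0$, then Jensen's inequality and the bound $\log u\le u-1$ give
\[
f(\E Z)\le\E f(Z)\le f(\E Z)+\mathrm{Var}(Z)/\E Z\le f(\E Z)+1 .
\]
By \eqref{eq:ent}, $\E[\kcal]\le\pkcal+2(N+1)$.

\emph{Bounded losses.} Write $b=b'+e$. By \eqref{eq:syn} and Pinsker's inequality, $\sum_zb'(z)^2/n(z)\le4T/N$. For $\ell\in\cL_G$, the forecast $z$ contributes at most $\min\{Gb(z)^2/(2n(z)),\,4|b(z)|\}$. This is at most $2Gb'(z)^2/n(z)$ if $|e(z)|\le|b'(z)|$, and at most $8|e(z)|$ otherwise. Summing gives $\pmsr_{\cL_G}\le8GT/N+8(N+1)$. Finally, \eqref{eq:Dup} and Cauchy--Schwarz give $\pmsr_\cL\le4\sum_z|b(z)|\le8T/\sqrt N+4(N+1)$.
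\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}
\begin{proof}
We may assume that $T$ is large. Put $\eta=(\log T)^{3/2}/\sqrt T\le1$ and $c=1/(2\log T)\le1/2$. Extend the function $g$ in \eqref{eq:Dup} to $\mathbb R$ by constants, and define the local radius
\[
r(x)=\sup\big\{d\in(0,1]:\ d\,(g(x+d)-g(x-d))\le\eta\big\}.
\]
Then $\eta/4\le r\le1$. If $d$ is admissible at $x$, then $d-|x-x'|$ is admissible at $x'$ whenever it is positive. So $r$ is $1$-Lipschitz. By \eqref{eq:Dup},
\begin{equation}\label{eq:loc}
D_\ell(q,p)\le2\eta\qquad\text{whenever }|q-x|<r(x)\text{ and }|p-x|<r(x).
\end{equation}
Moreover, $\int_{\mathbb R}(g(x+d)-g(x-d))\,dx\le8d$. By Markov's inequality, the set $\{x:r(x)<d\}$ has measure at most $8d^2/\eta$ for $d\le1$. Summing over dyadic values of $d$ gives $\int_0^1r^{-2}=\cO(\eta^{-1}\log T)$.

\emph{The link and the rounding rule.} Let $X$ be the inverse of the map $x\mapsto\int_0^x(cr)^{-2}$. It is $1$-Lipschitz, and $\Theta=\cO(\eta^{-1}\log^3T)$. Hence $\cO(\log T)$ bits suffice. Let $u(x)=\int_0^x(cr)^{-1}$. The forecasts are $z_i=u^{-1}(i)$ for $i=0,\dots,\lfloor u(1)\rfloor$, and
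\[
Q(\xi,z_i)\propto\exp\big(-|u(X(\xi))-i|\big).
\]
The normalizing sum is at least $1/e$.

\emph{One round.} Write $x=x_t$. Within distance $r(x)$ of $x$, the radius is at most $2r(x)$. Therefore
\begin{equation}\label{eq:u}
|u(x')-u(x)|<\frac1{2c}=\log T\quad\Longrightarrow\quad|x'-x|<r(x).
\end{equation}
The derivative of $u\circ X$ is $c\,r(X(\cdot))\le c$. By \eqref{eq:u}, this derivative is in fact at most $2c\,r(x)$ on the unit interval in which $\xi_t$ lies. Over that interval, each $Q(\cdot,z)$ thus varies by a factor of at most $e^{4cr(x)}$. By Bayes' rule, the log-odds of $\mu_t(z)$ and of $x$ differ by at most $4c\,r(x)$, so $|\mu_t(z)-x|\le c\,r(x)<r(x)$. If $x\in\{0,1\}$, then $\mu_t(z)=x$ and the same conclusion holds.

The tails of $Q$ are geometric, so $|u(p_t)-u(x)|<\log T$ with probability $1-\cO(1/T)$. By \eqref{eq:u}, \eqref{eq:loc} and the bound $D_\ell\le4$, we get $\E\,D_\ell(\mu_t(p_t),p_t)\le2\eta+\cO(1/T)$.

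\emph{Summing up.} Against the simulated outcomes, any swap function $\sigma$ gains at most $\sum_t\E\,D_\ell(\mu_t(p_t),p_t)$ in expectation. Replacing them with the real outcomes adds $\sum_ze(z)(g(\sigma(z))-g(z))$. By Lemma~\ref{lem:couple},
\[
\psreg^\ell\le2\eta T+\cO(1)+4(\Theta+1)=\cO\big(\sqrt T(\log T)^{3/2}\big).\qedhere
\]
\end{proof}

\section{Deferred proofs in Section~\ref{sec:tradeoff}}\label{app:tradeoff}
Put $d=1/M$. We first construct the rule that divides rounds among the cells. Its analysis is a standard combination of an exponential potential with the minimax theorem, as in \citet{gjnpr}.

\begin{lemma}\label{lem:route}
Using $\cO(M\log^2T)$ deterministically updated bits, one can choose distributions $\pi_t$ on $\{0,\dots,M\}$, before seeing $y_t$, with the following property. There is $A=\cO(\log T)$ such that, for every $j$, every time interval $W$ and every $\nu\in\{d,2d,4d,\dots\}\cap(0,1]$,
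\[
\Big|\sum_{t\in W}\pi_t(j)(y_t-jd)\Big|\le2\nu\sum_{t\in W}\pi_t(j)+\frac A\nu .
\]
\end{lemma}
\begin{proof}
For each triple $i=(j,\eps,\nu)$ with $\eps=\pm1$, let $f_i(y)=\eps(y-jd)-2\nu$. Keep a counter $a_i$, initially zero. After round $t$, replace it by $(a_i+\pi_t(j)f_i(y_t))_+$, rounded down to a multiple of $1/T$. There are $\cO(M\log T)$ counters, each using $\cO(\log T)$ bits.

If $y\sim\mathrm{Ber}(q)$ and $|q-jd|\le d$, then Hoeffding's lemma gives $\E e^{\nu f_i(y)}\le e^{\nu d-2\nu^2+\nu^2/8}\le1$. Every $q$ has such an index $j$. By the minimax theorem, we can therefore choose $\pi_t$, as a function of the counters, so that
\[
\sum_{i=(j,\eps,\nu)}\pi_t(j)\,e^{\nu a_i}\big(e^{\nu f_i(y)}-1\big)\le0\qquad\text{for both }y\in\{0,1\}.
\]
We have $e^{\pi u}-1\le\pi(e^u-1)$ for $\pi\in[0,1]$, and $e^{u_+}\le e^u+1$. So in each round the potential $\sum_ie^{\nu a_i}$ increases by at most the number of counters. Hence $a_i=\cO(\nu^{-1}\log T)$ throughout. Finally, $\sum_{t\in W}\pi_t(j)f_i(y_t)$ is at most one plus the value of $a_i$ at the end of $W$.
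\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $N=\lceil\sqrt{TM}\rceil$. If $c$ is small enough, then $N\ge AM^2$. Let $C_j=[jd-4d,jd+4d]\cap[0,1]$.

\emph{The forecaster.} Each cell $j$ begins in a warm-up phase. During this phase, it adds $\pi_t(j)$ to a counter in each round, rounding down to a multiple of $1/T$. Once the counter reaches $N$, the cell becomes active, with $x_j=jd$. An active cell updates
\[
x_j\leftarrow x_j+\pi_t(j)(y_t-x_j)/N
\]
in each round, rounding down to a multiple of $d/T^4$. These updates are deterministic and use $\cO(M\log T)$ further bits.

To predict, draw $j\sim\pi_t$. If cell $j$ is warming up, draw $\zeta$ uniformly from $C_j$. Otherwise set $\zeta=x_j+\pi_t(j)(U-x_j)/N$, with $U$ uniform on $[0,1]$. Then draw $p_t\sim B(\zeta,\cdot)$.

\emph{Each average stays in its cell.} Unroll the update. Up to a rounding error of at most $d$, we have
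\[
x_j-jd=\frac1N\sum_t\omega_t\pi_t(j)(y_t-jd).
\]
Here $t$ ranges over the active rounds so far, the weights $\omega_t\in[0,1]$ are nondecreasing, and $\sum_t\omega_t\pi_t(j)\le N$. Such weights are a nonnegative combination of indicators of time intervals, with coefficients summing to at most one. Lemma~\ref{lem:route} with $\nu=d$ gives $|x_j-jd|\le2d+A/(dN)+d\le4d$. This holds both before and after each rounding.

\emph{Decomposing the error.} Let $n_j$ and $b_j$ be the mass and error from the warm-up of cell $j$. Let $n'$ be the mass from all active cells, and let $b'$ be their error against the simulated outcomes $\mathbb I[U\le x_j]$, taken in expectation. The calculation in \eqref{eq:tele} gives
\[
n=n'+\sum_jn_j,\qquad b=b'+\sum_j(b_j+e_j),\qquad e_j(z)=N\int\phi_j(\zeta)B(\zeta,z)\,d\zeta .
\]
The function $\phi_j$ is the signed indicator of the interval from $jd$ to the final value of $x_j$, plus the indicators of at most $T$ rounding intervals of length at most $d/T^4$. It is zero if the cell never becomes active. It is supported in $C_j$, and $\int\phi_j^2=\cO(d)$ by the triangle inequality in $L^2$. By Cauchy--Schwarz,
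\[
\pcal_2\le\sum_z\frac{b'(z)^2}{n'(z)}+2\sum_{j,z}\frac{e_j(z)^2}{n_j(z)}+2\sum_{j,z}\frac{b_j(z)^2}{n_j(z)} .
\]
The first sum is $\cO(T/N)$, by Lemma~\ref{lem:bin}, Pinsker's inequality and convexity.

Let $w_j\le N+2$ be the total warm-up weight of cell $j$, so that $n_j(z)=\frac{w_j}{|C_j|}\int_{C_j}B(\zeta,z)\,d\zeta$. If $e_j\ne0$, then $w_j\ge N$. Applying Cauchy--Schwarz to the integral defining $e_j$ gives
\[
\sum_z\frac{e_j(z)^2}{n_j(z)}\le\frac{N^2|C_j|}{w_j}\int\phi_j^2=\cO(Nd^2).
\]

Let $\bar y_j$ be the weighted mean outcome during the warm-up. The cell's forecast $p$ has a fixed law during this phase, with $\E(p-jd)^2=\cO(d^2+1/N)$. Therefore
\[
\sum_z\frac{b_j(z)^2}{n_j(z)}=w_j\,\E(\bar y_j-p)^2\le2w_j(\bar y_j-jd)^2+\cO(Nd^2+1).
\]
We claim that $w_j(\bar y_j-jd)^2=\cO(Nd^2+A)$. This is immediate if $w_j\le A$. Otherwise it follows from Lemma~\ref{lem:route}, with $\nu$ within a factor of two of $\max\{d,\sqrt{A/w_j}\}$.

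Summing over the $M+1$ cells gives $\pcal_2=\cO(T/N+N/M+M\log T)=\cO(\sqrt{T/M})$.
\end{proof}

\end{document}
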